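# The second-order cost of errors in disjunct matrices

Claude

*Autonomous unpublished manuscript*

## 1 Disjunct matrices with $\Theta(d)$ errors

Every wrong outcome that a non-adaptive group testing design has to survive costs extra tests. With at most $d$ positives, the lower and upper bounds in the notes [5] charge about $d$ and $12d$ tests per error, respectively. We ask how far these bounds can be sharpened when the number of errors is $\lambda d$ for a large constant $\lambda$. If $d\to\infty$ and the number $N$ of items satisfies $d\ll N\ll d^{3/2}$, we show that the optimal number of tests is

$$\left(e\lambda+\lambda^{2/3+o(1)}\right)d^2,$$

where $e=2.718\ldots$ and the $o(1)$ tends to $0$ as $\lambda$ grows.

### 1.1 Definitions

We follow the notation of [5]. Column $\mathbf M^j$ of a binary $t\times N$ matrix $\mathbf M$ is viewed as a set of rows, and $\mathbf M[S]=\bigcup_{j\in S}\mathbf M^j$. Throughout, $N>d$.

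**Definition 1.1.** The matrix $\mathbf M$ is *$d^r$-disjunct* if $|\mathbf M^j\setminus \mathbf M[S]|\ge r$ whenever $|S|\le d$ and $j\notin S$. Let $t(d,r,N)$ be the least number of rows of such a matrix with $N$ columns. We write $\lambda=r/d$.

For $r=e_0+e_1+1$, these are exactly the matrices on which the naive decoder corrects $e_0$ false positives and $e_1$ false negatives [5, Proposition 1.5].

### 1.2 Main results

**Theorem 1.2** (Lower bound). *For every $\delta>0$ there is $c>0$ with the following property. For every $\Lambda$ there is $D=D(\delta,\Lambda)$ such that, if $1\le\lambda\le\Lambda$, $d\ge D$ and $N\ge Dd$, then*

$$t(d,r,N)\ge e\,dr+c\,\lambda^{2/3-\delta}d^2 .$$

**Theorem 1.3** (Upper bounds). *There are absolute constants $\lambda_0$ and $C$ such that the following hold when $\lambda\ge\lambda_0$.*

*(a) If $N\le d^{3/2}/\lambda^{1/3}$, then*
$$t(d,r,N)\le e\,dr+C\lambda^{2/3}(\ln\lambda)^{1/3}d^2 .$$

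*(b) If $d\ge4$ and $N\le d^3$, then*
$$t(d,r,N)\le e\,dr+C\lambda^{4/5}(\ln\lambda)^{1/5}d^2+Cr .$$

Fix $\lambda$, and let $d\to\infty$ with $N/d\to\infty$ and $N=o(d^{3/2})$. Theorems 1.2 and 1.3(a) then give the estimate stated at the start, for every limit point of $t(d,r,N)/d^2$. In particular, no bound of the additive form $e\,dr+O(d^2)$ holds.

The same estimate applies to arbitrary decoders. Indeed, the least number of rows of a $(d,e_0,e_1)$-separable matrix lies between $t(d-1,r,N)$ and $t(d,r,N)$ [5, Section 1.3].

## 2 Lower bounds

### 2.1 Known bounds

The error-correcting version of Bassalygo's bound [5, Proposition 1.14] is

$$t(d,r,N)\ge\min\{(d+1)(d/2+r)+r-1,\ rN\}.$$

For $r=1$, Huang and Liu [8] recently raised the coefficient of $d^2$ to the optimal value $1$, and Hu and Zhang [7] obtained $(d+1)^2$.

For large $r$, D'yachkov, Rykov and Rashad [4] showed that the rate vanishes at $r/t=d^d/(d+1)^{d+1}\sim 1/(ed)$. We need the following finite form of this Plotkin-type bound. Put $\beta=d/N$, delete all zero rows, and let $\theta_z$ be $\beta$ times the number of ones in row $z$. Sums of reciprocal row densities are used in a similar way in [7].

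**Proposition 2.1.** $t(d,r,N)\ge e^{1-\beta}dr$.

*Proof.* Fix $j$ and choose $u$ columns other than $j$ independently at random, where $1\le u\le d$. Each contains a given row $z\in\mathbf M^j$ with probability at least $(\theta_z-\beta)/d$. Since $e^{-x}\le 1/(ex)$ for $x>0$,

$$\mathrm{Prob}[z\text{ is not covered}]\le e^{\beta}e^{-\theta_zu/d}\le \frac{e^{\beta-1}d}{u\,\theta_z}.\tag{1}$$

Taking $u=d$ gives $\sum_{z\in\mathbf M^j}1/\theta_z\ge e^{1-\beta}r$. Now use the identity

$$\frac1N\sum_{j}\sum_{z\in\mathbf M^j}\frac1{\theta_z}=\frac td.\tag{2}$$

□

### 2.2 Our bounds

To go beyond Proposition 2.1, we must cover a column more efficiently than random columns do. We first show that on any $n$ rows of moderate density, a correlated choice covers almost $n^{2/3}$ more rows than an independent one. Next we show that such choices can be made on many small sets at once. Finally, we split a suitable column of a nearly optimal matrix into sets of $O(\lambda)$ rows to which both steps apply.

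#### 2.2.1 Rounding on one set of rows

Let $U$ be a set of $n\ge1$ points, and let $\nu(F)\ge0$ be given for every nonempty $F\subseteq U$. The *load* of a point $z$ is $\sigma_z=\sum_{F\ni z}\nu(F)$. A *rounding* of $\nu$ is a random family $\mathcal F$ with $\mathrm{Prob}[F\in\mathcal F]\le\nu(F)$ for all $F$.

One example is the *Poisson sample of intensity $\nu$*. It contains, independently for each $F$, a Poisson number of copies of $F$ with mean $\nu(F)$. It misses $z$ with probability $e^{-\sigma_z}$. Given weights $\omega_z$, define the *gain* of a rounding to be

$$\sum_{z\in U}\omega_z\Big(e^{-\sigma_z}-\mathrm{Prob}\big[z\notin\textstyle\bigcup\mathcal F\big]\Big).$$

**Lemma 2.2.** *For every $\delta>0$ there is $c_1>0$ such that, if all loads lie in $[1/7,3]$ and all weights lie in $[e^{-3},1]$, then some rounding has gain at least $c_1n^{2/3-\delta}$.*

The same exponent occurs for cuts in uniform hypergraphs. There it was conjectured by Conlon, Fox, Kwan and Sudakov [2], and approached for large uniformity by Janzer and Portier [9]. Lemma 2.2 is a Poisson analog of their statements, and its proof does not rely on them. We do use Bonami's inequality [1]: a polynomial $y$ of degree $p$ in independent uniform signs satisfies $\|y\|_q\le(q-1)^{p/2}\|y\|_2$ for $q\ge2$.

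*Proof.* Let $\Gamma$ be the largest gain. Fix an integer $J\ge1/\delta$. Implicit constants depend only on $J$.

**Claim 1.** Let $k(F,F')\in[0,1]$ be symmetric, with $\sum_{F'}\nu(F')k(F,F')\le1$ for every $F$. Then
$$\sum_{F,F'}\nu(F)\nu(F')k(F,F')\,|F\cap F'|=O(\Gamma).$$

We postpone the proof of the claim to the end.

Note that $\sum_F\nu(F)|F|\le3n$. So we may take $k=1/(3n)$ in Claim 1. The sum then equals $\sum_z\sigma_z^2/(3n)$, and hence

$$\Gamma=\Omega(1).\tag{3}$$

Call $F$ *large* if $|F|>n^{2/3}$ and *small* otherwise. The large sets have total intensity at most $3n^{1/3}$. Suppose they give load at least $1/14$ to at least half of the points. Then Claim 1, with $k=1/(3n^{1/3})$ on pairs of large sets and $k=0$ elsewhere, yields $\Gamma=\Omega(n^{2/3})$.

We may therefore assume that the restriction $\nu'$ of $\nu$ to small sets has load $\sigma'_z\ge1/14$ on at least half of the points.

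Put $\kappa=n^{-1/J}$. Draw independent Poisson samples $\mathcal C_1,\dots,\mathcal C_{J+1}$, each of intensity $\nu'/J$. Let $U_p$ be the set of points that lie in exactly one copy from each of $\mathcal C_1,\dots,\mathcal C_p$. Let $\mathcal P_p$ be the partition of $U_p$ according to these $p$ copies. For a small set $F$ and a class $P$, write $P\sim F$ if $|F\cap P|\ge\kappa|P|$.

**Claim 2.** There is $p\in[J]$ such that
$$\mathrm E\sum_F\nu'(F)\sum_{P\in\mathcal P_p,\ P\sim F}|F\cap P|=\Omega(n).$$

Assume this as well, fix such a $p$, and define a rounding in two rounds.

In the first round, give every copy in $\mathcal C_1,\dots,\mathcal C_p$ an independent uniform sign, and keep the copies with sign $-1$. Let $\rho_z$ be the indicator that no kept copy contains $z$. For $P\in\mathcal P_p$, let $\chi_P$ be the product of the signs of the $p$ copies defining $P$. For small $F$ set

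$$y_F=n^{-1/3}\sum_{P\sim F}\chi_P ,$$

and let $\xi_F$ be $\kappa y_F$ truncated to $[-1,1]$. For large $F$ set $y_F=\xi_F=0$. Reversing all signs in $\mathcal C_1$ negates $\xi_F$, so $\mathrm E\,\xi_F=0$.

In the second round, add a Poisson sample of intensity

$$\nu(F)-\tfrac{p}{2J}\nu'(F)+\tfrac13\xi_F\nu'(F)\ \ge0 .$$

The two rounds together keep $\nu(F)$ copies of $F$ in expectation, so this is a rounding.

To compute its gain, put
$$h_z=\tfrac13\sum_{F\ni z}\nu'(F)\xi_F\in[-1,1],\qquad \tilde\omega_z=\omega_z\exp\!\left(-\sigma_z+\tfrac p{2J}\sigma'_z\right)\in[e^{-6},1].$$
We have $\mathrm E\,\rho_z=\exp(-\frac p{2J}\sigma'_z)$, and $1-e^{-h}\ge h-h^2$ on $[-1,1]$. Therefore

$$\Gamma\ge \mathrm E\sum_z\tilde\omega_z\rho_z\left(1-e^{-h_z}\right)\ge \mathrm E\sum_z\tilde\omega_z\rho_zh_z-\mathrm E\sum_zh_z^2 .\tag{4}$$

Let $\mathrm E'$ denote expectation over the signs, with the samples fixed. The $\chi_P$ are orthonormal, and a small set meets at most $n^{2/3}$ classes, so $\mathrm E'y_F^2\le1$.

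Define $\hat h_z$ like $h_z$, with $\kappa y_F$ in place of $\xi_F$. We have $|\xi_F-\kappa y_F|\le|\kappa y_F|^J=|y_F|^J/n$. Bonami's inequality thus gives $\mathrm E'(h_z-\hat h_z)^2=O(n^{-2})$, and (4) becomes

$$\Gamma\ge \mathrm E\sum_z\tilde\omega_z\rho_z\hat h_z-2\,\mathrm E\sum_z\hat h_z^2-O(1).\tag{5}$$

Consider the first sum. The indicator $\rho_z$ is the product of $(1+\text{sign})/2$ over the copies containing $z$. Hence $\mathrm E'[\rho_z\chi_P]$ is always nonnegative, and it equals $2^{-p}$ when $z\in P$. By Claim 2, the first term of (5) is $\Omega(\kappa n^{-1/3}\cdot n)$.

For the second sum, observe that
$$\mathrm E'[y_Fy_{F'}]=n^{-2/3}\,\big|\{P: P\sim F,\ P\sim F'\}\big|\in[0,1].$$
Every class $P$ satisfies
$$\sum_{F':\,P\sim F'}\nu(F')\le\sum_{F'}\nu(F')\frac{|F'\cap P|}{\kappa|P|}\le\frac3\kappa .$$
So Claim 1 applies to $k(F,F')=\frac\kappa3\mathrm E'[y_Fy_{F'}]$. For every outcome of the samples it gives
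$$\mathrm E'\sum_z\hat h_z^2=\frac{\kappa^2}9\sum_{F,F'}\nu(F)\nu(F')\,\mathrm E'[y_Fy_{F'}]\,|F\cap F'|=O(\Gamma).$$

Thus $\Gamma\ge\Omega(n^{2/3-1/J})-O(\Gamma)-O(1)$. Together with (3), this proves the lemma. It remains to prove the two claims.

*Proof of Claim 1.* Draw a Poisson sample of intensity $2\nu$. Join each pair of copies, say of $F$ and $F'$, independently with probability $k(F,F')$. From each isolated edge keep exactly one end, chosen at random. Keep every other copy independently with probability $1/2$. This is a rounding of $\nu$.

Suppose $z$ lies in $a_z$ copies. Given the graph, $z$ is missed with probability $0$ if it lies in both ends of an isolated edge, and with probability $2^{-a_z}$ otherwise. Moreover, $\mathrm E\,2^{-a_z}=e^{-\sigma_z}$. So the gain is at least $\frac14e^{-3}\sum_z\mathrm{Prob}[A_z]$, where $A_z$ is the event that $a_z=2$ and these two copies form an isolated edge.

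For a given pair of copies, the number of further copies that contain $z$ or are joined to the pair is Poisson with mean at most $2\sigma_z+2+2\le10$. Hence
$$\mathrm{Prob}[A_z]\ge\frac12\sum_{F,F'\ni z}4\nu(F)\nu(F')k(F,F')\,e^{-10}.$$
Summing over $z$ proves the claim.

*Proof of Claim 2.* A point with $1/14\le\sigma'_z\le3$ lies in $U_{J+1}$ with probability $\Omega(1)$. So $\mathrm E|U_{J+1}|=\Omega(n)$.

The classes $P_1\supseteq\dots\supseteq P_{J+1}$ of a point $z\in U_{J+1}$ have sizes between $1$ and $n$. Hence $|P_{p+1}|\ge\kappa|P_p|$ for some $p\in[J]$. The copy $F\in\mathcal C_{p+1}$ containing $z$ contains all of $P_{p+1}$, so $P_p\sim F$. Consequently,
$$|U_{J+1}|\le\sum_{p=1}^J\ \sum_{F\in\mathcal C_{p+1}}\ \sum_{P\in\mathcal P_p,\ P\sim F}|F\cap P| .$$
Now take expectations, using that $\mathcal C_{p+1}$ is independent of $\mathcal P_p$. □

#### 2.2.2 Combining many roundings

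A *fractional cover* of a hypergraph gives nonnegative weights to the edges so that every vertex lies in edges of total weight at least $1$. We use the following form of the Frankl–Rödl–Pippenger theorem.

**Theorem 2.3** (Kahn [10]; see also [11]). *For every $K$ and $\zeta>0$ there is $\gamma>0$ such that the following holds. Suppose a hypergraph with edges of size at most $K$ has a fractional cover of total weight $W$, in which the edges containing any two distinct vertices weigh at most $\gamma$ in total. Then its vertices can be covered by at most $(1+\zeta)W$ edges.*

**Lemma 2.4.** *For every integer $K$ and $\zeta\in(0,1)$ there is $\eta>0$ such that the following holds. Let $U_1,\dots,U_m$ be disjoint sets of size at most $K$. Let $\mathcal X$ be a finite family of sets with weights $w(X)\ge0$ and total weight $W$. Suppose that*

*(i) every member of $\mathcal X$ meets at most $K$ of the $U_i$;*

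*(ii) the members containing any one point of $\bigcup_iU_i$ weigh at most $3$ in total;*

*(iii) for $i\ne i'$, the members meeting both $U_i$ and $U_{i'}$ weigh at most $\eta$ in total.*

*For nonempty $F\subseteq U_i$, let $\nu(F)$ be the total weight of the members with $X\cap U_i=F$. Let $\mathcal F$ be the union of independent roundings of $\nu$ on $U_1,\dots,U_m$. Then the least number of members of $\mathcal X$ needed to cover $\bigcup\mathcal F$ has expectation at most $(1+\zeta)(W+\zeta m)$.*

*Proof.* By enlarging the roundings independently, we may assume that $\mathrm{Prob}[F\in\mathcal F]$ equals $\pi_F=\min\{1,\nu(F)\}$.

Put $\zeta'=2^{-K}\zeta$, and call $F$ *common* if $\nu(F)\ge\zeta'$. For common $F$ let $I_F=\mathbf 1[F\in\mathcal F]/\pi_F$. Let $E_X$ be the collection of common sets among the nonempty intersections $X\cap U_i$.

Form a hypergraph with vertex set $\mathcal F$. Every nonempty $E_X\subseteq\mathcal F$ is an edge, of weight $w(X)\prod_{F\in E_X}I_F$. The expected total weight is at most $W$. A common vertex $F\subseteq U_i$ receives weight

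$$L_F=\frac1{\pi_F}\sum_{X:\,F\in E_X}w(X)\prod_{F'\in E_X\setminus\{F\}}I_{F'} .$$

This expression has expectation $\nu(F)/\pi_F\ge1$. Its terms for $X$ and $X'$ are independent unless $X$ and $X'$ both meet some $U_{i'}$ with $i'\ne i$. By (i)–(iii), the sum of $w(X)w(X')$ over such pairs is at most $3K\eta$. Thus $\mathrm{Var}\,L_F\le3K\eta\,\zeta'^{-2K}$, and for small $\eta$ we get $\mathrm E\max\{0,1-L_F\}\le\zeta'$.

Now add a singleton edge at each vertex $F$. Give it weight $\max\{0,1-L_F\}$ if $F$ is common and weight $1$ otherwise. The result is a fractional cover. Each of the at most $2^Km$ possible sets $F$ adds at most $\zeta'$ to the expected weight, so the expected total is at most $W+\zeta m$.

The edges containing two given vertices weigh at most $\eta\zeta'^{-K}$. So Theorem 2.3 applies when $\eta$ is small. Finally, all the sets in any one edge are contained in a single member of $\mathcal X$. □

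#### 2.2.3 Proof of Theorem 1.2

Let $c_1\le1/100$ be given by Lemma 2.2, and put

$$K=\lceil24\lambda\rceil,\qquad g=\tfrac12c_1K^{-1/3-\delta},\qquad \varepsilon=g/100 .$$

Choose $\zeta\in(0,1)$ with $(1+\zeta)^2(\frac12+\zeta K)\le\frac12+\varepsilon$, and take $\eta$ from Lemma 2.4. Only finitely many values of $K$ occur. By choosing $D$ large, we may therefore assume that $\beta$ and $1/d$ are as small as we like in terms of all these constants.

Suppose that $\mathbf M$ is $d^r$-disjunct with $t\le(e+\varepsilon)dr$ rows. Since $K\le25\lambda$, it suffices to reach a contradiction.

**Step 1: removing large overlaps.** Call row $z$ *balanced* if $1/3\le\theta_z\le6$. For each $j$, start with $Y_j=\mathbf M^j$. As long as some other column of $\mathbf M$ contains $K$ balanced rows of $Y_j$, delete these $K$ rows from $Y_j$. Let $\alpha_jd$ be the number of such steps. The rows deleted from $Y_j$ are covered by at most $\alpha_jd$ other columns. At the end, any two of the sets $Y_j$ share fewer than $K$ balanced rows.

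Applying (1) with $u=(1-\alpha_j)d$ gives

$$\sum_{z\in Y_j}\frac1{\theta_z}\ge e^{1-\beta}(1-\alpha_j)r,\tag{6}$$

and this is trivial if $\alpha_j\ge1$. The deleted rows contribute at least $K\alpha_jd/6\ge4\alpha_jr$ to $\sum_{z\in\mathbf M^j}1/\theta_z$. That sum is therefore at least $(e^{1-\beta}+\alpha_j)r$. By (2), the average of $\alpha_j$ is at most $2\varepsilon$.

**Step 2: splitting a column.** Define
$$\theta'_z=\beta\,|\{j:z\in Y_j\}|\le\theta_z,\qquad \tau_j=\sum_{z\in Y_j}1/\theta'_z .$$
As in (2), the average of $\tau_j$ is at most $t/d$. Call $z$ *good* if $1/3\le\theta'_z\le6$. Unbalanced rows were never deleted, so every good row is balanced.

Join two good rows if at least $\eta/(K^2\beta)$ of the sets $Y_j$ contain both. A good row $z$ lies in at most $(6/\beta)^2$ ordered pairs of sets $Y_j,Y_{j'}$ with $j\neq j'$, and each such pair shares fewer than $K$ good rows. Every neighbor of $z$ is shared by at least $\frac12(\eta/(K^2\beta))^2$ of these pairs. So all degrees are at most $72K^5/\eta^2$.

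It follows that this graph has $O_{K,\eta}(t)$ connected sets of $K$ rows. Each of them is contained in at most one $Y_j$. In the graph induced on the good rows of $Y_j$, let $b_j$ count the rows in components of size at least $K$. Every such row lies in a connected $K$-subset of $Y_j$. Hence the average of $b_j$ is $O_{K,\eta}(t/N)=O_{K,\eta}(\beta r)$, which is at most $\varepsilon r$.

We can now fix a column $j$ with $\tau_j+4\alpha_jr+b_j\le(e+10\varepsilon)r$. By (6), $\tau_j\ge(e-\varepsilon)r-e\alpha_jr$. Therefore

$$\tau_j\le(e+10\varepsilon)r,\qquad\alpha_j\le11\varepsilon,\qquad b_j\le11\varepsilon r.\tag{7}$$

Let $U_1,\dots,U_m$ be the components of size less than $K$ in $Y_j$. Then $m\le6\tau_j\le Kd$.

**Step 3: covering the column.** Let $\mathcal X$ consist of the sets $Y_{j'}$ with $j'\ne j$, each with weight $\beta/2$. The total weight is at most $d/2$. The conditions of Lemma 2.4 hold:

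- (i) follows from Step 1.- (ii) holds because the loads are $\sigma_z=(\theta'_z-\beta)/2\in[1/7,3]$.
- (iii) holds because rows in different components are not joined.

Give every $z\in Y_j$ the weight $\omega_z=\exp(-(\frac12-13\varepsilon)\theta'_z)$. On each $U_i$ independently, take the rounding from Lemma 2.2, and let $\mathcal F$ be their union. The gain on $U_i$ is at least $c_1|U_i|^{2/3-\delta}\ge2g|U_i|$. For a good row,

$$\omega_ze^{-\sigma_z}-2g\le\frac{e^{\beta}}{e(1-13\varepsilon)\theta'_z}-\frac{2g}{3\theta'_z}\le\frac{1-g}{e\,\theta'_z}.$$

For a row that is not good, $\theta'_z\omega_z\le\max\{1/3,\,6e^{-2.94}\}\le(1-g)/e$. So the expected weight of $Y_j\setminus\bigcup\mathcal F$ is at most $(1-g)\tau_j/e+b_j$.

Up to an additive constant, this weight is a sum of $m\le Kd$ independent terms in $[0,K]$. By Chebyshev's inequality, it exceeds its mean by $\varepsilon r$ with probability $O_{K,\varepsilon}(1/d)$. By Lemma 2.4 and Markov's inequality, with probability at least $\zeta/(1+\zeta)$ the set $\bigcup\mathcal F$ can be covered by at most $(\frac12+\varepsilon)d$ columns other than $j$.

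Using (7), we conclude that there are at most $(\frac12+\varepsilon)d$ such columns for which the uncovered rows of $Y_j$ have total weight at most

$$(1-g)\tau_j/e+b_j+\varepsilon r\le(1-g+16\varepsilon)r=(1-84\varepsilon)r .$$

Add the columns from Step 1, of which there are at most $11\varepsilon d$. Then add $\lceil(\frac12-13\varepsilon)d\rceil$ random columns other than $j$. We have used at most $d$ columns in all. By (1), the random columns miss $z$ with probability at most $e^\beta\omega_z$. The expected number of uncovered rows of $\mathbf M^j$ is thus at most $e^\beta(1-84\varepsilon)r<r$, a contradiction. □

## 3 Upper bounds

### 3.1 Known bounds

Concatenating a random code with the identity gives $t(d,r,N)=O(d^2\log(N/d)+dr)$ [5, Theorem 1.18]. Random coding also attains the coefficient $e$ [4]. With independent entries of density $1/(d+1)$, the Chernoff and union bounds give

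$$t(d,r,N)\le e(d+1)r+O\big(\sqrt{\lambda L}+L\big)d^2,\qquad L=\ln(eN/d).\tag{8}$$

This bound is $(e+o(1))dr$ only when $\lambda/L\to\infty$.

For polynomial $N$, the logarithm can be avoided with the codes of Kautz and Singleton [12]. Their analysis, also used by Porat and Rothschild [13], takes columns of weight $w$ with pairwise intersections at most $a$, and sets $r=w-da$. Counting intersections gives $a\ge w^2/t-w/N$, and hence $r\le(1+\beta)^2t/(4d)$. So when $N/d\to\infty$, this analysis cannot go below $(4-o(1))dr$ rows.

**Remark 3.1.** Theorem 1.2 needs $N/d$ to be large in terms of $\lambda$. If $L^4\le\lambda\le d$, then (8) gives $e\,dr+O(\lambda^{5/8}d^2)$.

### 3.2 Our bounds

We concatenate an algebraic outer code with many disjoint copies of one small random matrix. Within a copy, other columns are forced to overlap one another, and so cannot cover a given column efficiently. Feige [6] uses small set systems for the same purpose in his hardness proof for maximum coverage.

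A *two-level code* is a set of words of length $n$ in which every symbol consists of a *cell* in $[q]$ and a *label* in $[n_0]$, where $n_0\ge2$. For two distinct words, let $\mu$ be the number of positions at which the cells agree. Let $\mu'$ be the number of positions at which both cell and label agree.

**Lemma 3.2.** *Let $s\ge2$ be real. Suppose a two-level code with at least $N$ words satisfies $\mu+2s\mu'\le sn/d$ for every pair of distinct words. If $r\ge26ns^3\ln n_0$, then*

$$t(d,r,N)\le e\,qs\,r\,\frac{s+1}{s-1}+nq .$$

*Proof.* Put
$$t_0=\left\lceil\frac{e\,rs(s+1)}{n(s-1)}\right\rceil\ge70s^4\ln n_0 .$$
We first find a $t_0\times n_0$ matrix $\mathbf B$ such that, for every set $A$ of columns and every $v\notin A$,

$$|\mathbf B^v\setminus\mathbf B[A]|\ge\frac rn\left(2-\frac{|A|}s\right).\tag{9}$$

Only sets with $|A|<2s$ matter, and there are at most $n_0^{2s+1}$ such pairs $(v,A)$. Choose the entries independently with density $1-e^{-1/s}\ge1/(s+1)$. The left side of (9) is then binomial, with mean at least $t_0e^{-|A|/s}/(s+1)$. By the Chernoff bound, it falls below $1-1/s$ times its mean with probability at most
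$$\exp\left(-\frac{t_0}{2e^2s^2(s+1)}\right)<n_0^{-(2s+1)}.$$
Since $e^{-x}\ge(2-x)/e$, some $\mathbf B$ satisfies (9).

The matrix $\mathbf M$ has a block of $t_0$ rows for each position and each cell. If a word has cell $u$ and label $v$ at position $i$, its column contains $\mathbf B^v$ in block $(i,u)$ and zeros in the other blocks of position $i$. The number of rows is $nqt_0$, which is within the stated bound.

Fix a word and at most $d$ other words. At position $i$, suppose that $a_i$ of the others share its cell, and that $a'_i$ of them share both its cell and its label. At least $\frac rn(2-a_i/s-2a'_i)$ of its rows at this position stay uncovered. This follows from (9) if $a'_i=0$, and it is trivial otherwise. By hypothesis $\sum_i(a_i+2sa'_i)\le sn$. Summing over $i$ leaves at least $r$ uncovered rows. □

An agreement in both cell and label can destroy a whole block, and Lemma 3.2 charges it like $2s$ extra agreements in the cell. To reach the exponent $2/3$, we build a code in which any two words with such an agreement share only half as many cells as usual.

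**Lemma 3.3.** *Let $2\le m\le Q$ be powers of two. There is a two-level code with $Q^3/m$ words and*
$$n=2Q^2(1-1/m),\qquad q=Q^2/m,\qquad n_0=m^2,$$
*in which every pair of distinct words has $(\mu,\mu')\in\{(0,0),(2m,0),(m,1)\}$.*

*Proof.* Choose additive subgroups $G$ and $H$ of $\mathbb F_Q$, where $G$ has order $m$ and $H$ has index $m$. Let $Z$ be a set of coset representatives of $G$.

Words are indexed by $(x,y,z)\in\mathbb F_Q\times\mathbb F_Q\times Z$. Positions are triples $(i,a,b)$ with $i\in\{1,2\}$, $a\in\mathbb F_Q\setminus H$ and $b\in\mathbb F_Q$. At such a position the word has

$$\text{cell}=\begin{cases}(y+ax,\ z+bx+G)&\text{if }i=1,\\ (y+x^2/a,\ z+bx+G)&\text{if }i=2,\end{cases}\qquad \text{label}=(z+bx,\ x/a+H).$$

For a given cell there are $m^2$ possible labels, which we identify with $[m^2]$.

Both maps are additive in $(x,y,z)$, because the characteristic is $2$. Let $(x_0,y_0,z_0)$ be the difference of two distinct indices. If exactly one of $x_0,y_0$ is zero, then no cells agree, since $a\neq0$. If both are zero, then $z_0\notin G$, and again no cells agree.

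Otherwise put $a_1=y_0/x_0$ and $a_2=x_0^2/y_0$. The key identity is

$$a_1a_2=x_0 .$$

The cells agree at $(i,a,b)$ exactly when $a=a_i$ and $z_0+bx_0\in G$. For each $i$, this gives $m$ positions if $a_i\notin H$ and none if $a_i\in H$. At such a position the labels also agree exactly when $b=z_0/x_0$ and $x_0/a_i\in H$. The last condition says that $a_{3-i}\in H$.

Hence $(\mu,\mu')$ equals $(2m,0)$, $(m,1)$ or $(0,0)$ according as none, one or both of $a_1,a_2$ lie in $H$. □

*Proof of Theorem 1.3.* (a) Let $m$ be the largest power of two with $208m^3\ln m\le\lambda$. Then $m=\Omega((\lambda/\ln\lambda)^{1/3})$, and $m\ge32$ if $\lambda_0$ is large. Let $Q$ be a power of two with $4d\le Q^2<16d$.

From $d<N\le d^{3/2}/\lambda^{1/3}$ we get $m\le\lambda^{1/3}<Q$ and $Q^3/m\ge N$. Take the code of Lemma 3.3, and set
$$s=\frac{2md}n=\frac{m^2d}{(m-1)Q^2}.$$
Then $m/16<s\le m/2$. So $s\ge2$, and every pair of words has $\mu+2s\mu'\le2m=sn/d$. Since $n<32d$, we also have
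$$26ns^3\ln n_0\le208\,dm^3\ln m\le r.$$

Finally, $qs=\frac m{m-1}d$ and $nq=O(d^2/m)$. Lemma 3.2 gives $t(d,r,N)\le e\,dr+O(dr/m)$, as required.

(b) We use the maximal arcs of Denniston [3]. For powers of two $2\le m<Q$, there is a set of $n=(m-1)Q+m$ points of $\mathbb F_Q^2$ that meets every line in $0$ or $m$ points.

Let $m$ be the largest power of two with $208m^5\ln m\le\lambda$ and $m\le2d$. Then $m\ge8$ if $\lambda_0$ is large. Let $Q$ be a power of two with $2dm\le Q<4dm$, and let $G$ be an additive subgroup of $\mathbb F_Q$ of order $m^2$.

The positions are the points $P$ of the arc. The words are the affine functions $f:\mathbb F_Q^2\to\mathbb F_Q$ whose constant term lies in a fixed set of coset representatives of $G$. There are $Q^3/m^2\ge d^3$ of them. The cell is $f(P)+G$ and the label is $f(P)$, so $q=Q/m^2$ and $n_0=m^2$.

The difference of two distinct words is either a constant outside $G$, or it takes each value at most $m$ times on the arc. Hence $\mu\le m^3$ and $\mu'\le m$.

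Set $s=(m^3+2m^2)d/n$. Then $m/4<s\le m$, so $s\ge2$ and $\mu+2s\mu'\le sn/d$. Since $n<4dm^2$, we have $26ns^3\ln n_0\le208\,dm^5\ln m\le r$. Moreover, $qs\le\frac{m+2}{m-1}d$ and $nq=O(d^2m)=O(dr/m)$.

Lemma 3.2 again gives $e\,dr+O(dr/m)$ rows, where now $1/m=O((\ln\lambda/\lambda)^{1/5}+1/d)$. □

**Corollary 3.4.** *Let $d\to\infty$, $N/d\to\infty$ and $N\le d^3$. Then $t(d,r,N)=(e+o(1))dr$ if and only if $r/d\to\infty$.*

*Proof.* Sufficiency follows from Proposition 2.1 and Theorem 1.3(b). Conversely, suppose $r/d$ is bounded along a subsequence. Stacking $k=\lceil d/r\rceil$ copies of a matrix shows that $t(d,kr,N)\le k\,t(d,r,N)$. The ratio $kr/d$ is bounded and at least $1$. By Theorem 1.2, $t(d,r,N)/(dr)$ eventually exceeds $e$ by a fixed positive amount. □

**Open Problem 3.5.** Is the second-order exponent still $2/3$ for $d^{3/2}\le N\le d^3$? In that range we only know that it lies between $2/3$ and $4/5$. Does Corollary 3.4 hold for every $N$ that is polynomial in $d$ and satisfies $N/d\to\infty$?

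## References

[1] A. BONAMI, *Étude des coefficients de Fourier des fonctions de $L^p(G)$*, Ann. Inst. Fourier, 20 (1970), pp. 335–402.

[2] D. CONLON, J. FOX, M. KWAN, AND B. SUDAKOV, *Hypergraph cuts above the average*, Israel J. Math., 233 (2019), pp. 67–111.

[3] R. H. F. DENNISTON, *Some maximal arcs in finite projective planes*, J. Combin. Theory, 6 (1969), pp. 317–319.

[4] A. G. D'YACHKOV, V. V. RYKOV, AND A. M. RASHAD, *Superimposed distance codes*, Problems Control Inform. Theory, 18 (1989), pp. 237–250.

[5] *Error-correcting group testing matrices*, lecture notes.

[6] U. FEIGE, *A threshold of $\ln n$ for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[7] Y. HU AND L. ZHANG, *A proof of the strong Erdős–Frankl–Füredi cover-free conjecture*, arXiv:2610.24442, 2026.

[8] X. HUANG AND H. LIU, *The asymptotic Erdős–Frankl–Füredi cover-free conjecture*, arXiv:2610.22021, 2026.

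[9] O. JANZER AND J. PORTIER, *Nearly tight bounds for MaxCut in hypergraphs*, preprint, 2025.

[10] J. KAHN, *A linear programming perspective on the Frankl–Rödl–Pippenger theorem*, Random Structures Algorithms, 8 (1996), pp. 149–157.

[11] J. KAHN AND P. M. KAYLL, *Fractional v. integral covers in hypergraphs of bounded edge size*, J. Combin. Theory Ser. A, 78 (1997), pp. 199–235.

[12] W. H. KAUTZ AND R. C. SINGLETON, *Nonrandom binary superimposed codes*, IEEE Trans. Inform. Theory, 10 (1964), pp. 363–377.

[13] E. PORAT AND A. ROTHSCHILD, *Explicit non-adaptive combinatorial group testing schemes*, arXiv:0712.3876, 2007.
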